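# Nearly Tight Bounds for Greedy Fork Contraction in Min-Power Symmetric Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract—We study the worst-case behavior of the greedy fork-contraction algorithm for connecting a wireless network by bidirectional links with minimum total power. For arbitrary symmetric power requirements, Althaus et al. (WCNC'03) bounded its approximation ratio by 11/6, and the best lower bound we know of is 7/4. We reduce this gap from 1/12 to 1/266. We give (1) a family of non-geometric instances on which the ratio tends to 25/14 ≈ 1.7857, however ties are broken; (2) a proof that the ratio never exceeds 34/19 ≈ 1.7895; (3) as a consequence of the same analysis, an upper bound of 34/19 for Zelikovsky's 11/6-approximation algorithm for Steiner trees in graphs.**

## INTRODUCTION

Nodes of an ad hoc wireless network can save energy by lowering their transmission power, provided that the network stays connected. When packets must be acknowledged, a link is usable only if each of its ends can reach the other. We assume throughout that both directions of a link need the same power.

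Formally, let $G=(V,E,c)$ be a connected graph in which $c(uv)\ge 0$ is the power requirement of the link $uv$. For a subgraph $T$, let $p_T(v)$ be the largest cost of an edge of $T$ at $v$, or 0 if there is none. The *power* of $T$ is $p(T)=\sum_v p_T(v)$.

MIN-POWER SYMMETRIC CONNECTIVITY: Given $G$, find a spanning tree $T$ minimizing $p(T)$.

Every tree satisfies $c(T)\le p(T)\le 2c(T)$, so a minimum spanning tree (MST) is within a factor 2 of the optimum [1]. The greedy fork-contraction algorithm (GFC) of Călinescu, Măndoiu, and Zelikovsky [2] improves the MST by repeatedly inserting two adjacent edges. Althaus et al. [3], [4] lowered its guarantee from $15/8$ to $11/6$. We ask how much further this guarantee can be lowered, and obtain the following results:

- The ratio of GFC is at least $25/14$ under every tie-breaking rule (Section II). The examples are weighted graphs, and we do not claim that they arise from points in the plane.
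- The ratio of GFC is at most $34/19$. More precisely, its output has power at most $c(T)+\frac{15}{19}p(T)$ for every spanning tree $T$ (Section III).
- Zelikovsky's Steiner tree algorithm [5], on which GFC is modeled, also has ratio at most $34/19$ (Section IV).

Thus the worst-case ratio of GFC, rounded to two decimal places, is 1.79.

### A. Related Work

The bound $11/6$ in [3] combines two facts. Every tree can be split into pieces of at most two edges while increasing its power by a factor of at most $5/3$. Moreover, the greedy rule collects at least half of the saving that any such splitting offers over twice the MST cost. The Steiner tree bound of [5] has the same two ingredients. To our knowledge, neither algorithm has had its guarantee improved since; see [6] for a survey and experiments on the Steiner side. Our upper bound uses neither ingredient.

Better ratios are known for more expensive algorithms. For our problem, [3] gives $5/3+\epsilon$, and Grandoni [7] gives an expected ratio of $3/2+\epsilon$. The latter uses the LP rounding method with which Byrka et al. [8] obtained $\ln 4+\epsilon$ for Steiner trees. Our results concern the two greedy algorithms and do not improve these ratios. Lower bounds for other greedy Steiner tree algorithms appear in [9].

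The closest earlier lower bound is due to Hoffmann and Wanke [10]. They prove a tight ratio of $7/4$ for a greedy algorithm with two power levels, also studied in [11]. Their example applies to GFC with costs in $\{0,1\}$ and unfavorable tie-breaking. From it we borrow the use of zero-cost copies of nodes to offer the algorithm misleading forks. Binary trees whose costs halve from level to level are familiar from the work of Borchers and Du [12]. Our upper bound uses the Laplace expansion as a basis exchange principle, which is a classical idea (see [13]).

## I. GREEDY FORK CONTRACTION

A *fork* is a pair $K=\{e,e'\}$ of edges that share a node in the input graph $G$. Its power is
$$p(K)=2c(e)+2c(e')-\min\{c(e),c(e')\}.$$
Let $G'$ be obtained from $G$ by identifying some nodes. We write $G'/K$ for the result of further identifying the three nodes of $K$, and $mst(G')$ for the cost of an MST of $G'$. The *gain* of $K$ in $G'$ is
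$$gain(K)=2\,mst(G')-2\,mst(G'/K)-p(K). \tag{1}$$

> **Input:** A connected graph $G=(V,E,c)$
>
> 1. Set $G_0=G$ and $q=0$.
> 2. While some fork has positive gain in $G_q$, let $K_{q+1}$ be one of maximum gain, set $G_{q+1}=G_q/K_{q+1}$, and increase $q$ by one.
> 3. Output $K_1\cup\dots\cup K_q$ together with an MST of $G_q$.

Fig. 1. The algorithm GFC of [2].

Let $\gamma_i$ be the gain of $K_i$ when it is chosen. Since power is subadditive, the power of the output is at most
$$val=\sum_{i=1}^q p(K_i)+2\,mst(G_q)=2\,mst(G)-\sum_{i=1}^q\gamma_i. \tag{2}$$

## II. A LOWER BOUND OF 25/14

*Theorem 1:* For every integer $h\ge1$ and every $0<\epsilon<1$, there is an instance whose optimum power is at most $14h+4$ and on which every execution of GFC returns a tree of power $(25-\epsilon)h$. Hence the approximation ratio of GFC for arbitrary symmetric requirements is at least $25/14$.

*Proof:* We assemble the instance from scaled copies of one block, each containing a special fork called its decoy. We then show that GFC selects exactly the decoys, and compute the resulting power.

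A *block of scale $\sigma$ attached at a node $u$* has six new *main nodes* $v,w,x,z,v',w'$ and five new *twins* $\hat v,\hat w,\bar u,\bar w,\bar x$. Its edges are as follows.

| Type | Edges | Respective costs, in units of $\sigma$ |
|---|---|---|
| main | $uv,\ vw,\ wx,\ xz,\ vv',\ ww'$ | $4,\ 3,\ 3,\ 2,\ 1,\ 1$ |
| shortcut | $\hat v\hat w$ | $5/2$ |
| decoy | $\bar u\bar w,\ \bar w\bar x$ | $4,\ 4-\epsilon$ |
| zero | $v\hat v,\ w\hat w,\ u\bar u,\ w\bar w,\ x\bar x$ | all $0$ |

We call $uv$ the *entry edge* of the block. Start with a single root node and attach to it a block of scale 1. To each block of scale $\sigma>2^{-(h-1)}$, attach two *child* blocks of scale $\sigma/2$, one at $v$ and one at $w$. There are $h$ levels of blocks, and the scales on each level sum to 1.

The main and zero edges form a spanning tree. In this tree the nodes $v,w,x,z,v',w'$ of a block have powers $4\sigma,3\sigma,3\sigma,2\sigma,\sigma,\sigma$. The twins have power 0 and the root has power 4. Hence the optimum is at most $14h+4$.

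Suppose that GFC has so far contracted only decoys, and let $G'$ be the current graph. Call a block *spent* if its decoy has been contracted, and *fresh* otherwise. The blocks are glued in a tree-like way at cut nodes, so $mst(G')$ is the sum of their MST costs. A fresh block contributes
$$(1+1+2+\tfrac52+3+4)\sigma,$$
and a spent block contributes $(1+1+2+\frac52)\sigma$. The decoy of a fresh block therefore has gain
$$14\sigma-(12-\epsilon)\sigma=(2+\epsilon)\sigma. \tag{3}$$
The decoy of a spent block has negative gain.

To bound the other gains, put $\delta(e)=mst(G')-mst(G'/e)$. This is the least $t\ge0$ such that the ends of $e$ are connected in $G'$ by edges of cost at most $t$. In particular, further contractions cannot increase it, and $slack(e)=2c(e)-2\delta(e)$ is nonnegative. Contracting $\{e,e'\}$ lowers the MST cost by at most $\delta(e)+\delta(e')$, so
$$gain(\{e,e'\})\le\min\{c(e),c(e')\}-slack(e)-slack(e'). \tag{4}$$
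The shortcut gives $slack(vw)\ge\sigma$ in every block. In a spent block, $u,w,x$ are connected at zero cost, so $slack(uv)\ge3\sigma$ and $slack(wx)=6\sigma$.

We claim that any non-decoy fork of positive gain has gain at most twice the scale of some fresh block. By (4), such a fork contains no zero edge. It therefore consists of two main edges meeting at the node $v$, $w$, or $x$ of some block. Let $\sigma$ be the scale of this block.

- *The block is fresh.* The forks $\{uv,vw\}$ and $\{vw,wx\}$ have gain at most $3\sigma-\sigma=2\sigma$. Each of the other forks contains an edge of cost at most $2\sigma$, so it too has gain at most $2\sigma$.
- *The block is spent.* The cheaper edge of the fork costs at most $3\sigma$. By (4), the fork contains neither $uv$ nor $wx$, and it is not $\{vw,vv'\}$ or $\{vw,ww'\}$. So it consists of the entry edge $e$ of a child block, which costs $2\sigma$, and one of $vw,vv',ww'$. In each case (4) bounds the gain by $\sigma-slack(e)$. If the child were spent, we would have $slack(e)\ge3\sigma/2$ and a negative gain. Hence the child is fresh, and the gain is at most $\sigma$, which is twice the child's scale.

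This proves the claim. By (3), as long as a fresh block exists, every fork of maximum gain is the decoy of a fresh block. Once all blocks are spent, no fork has positive gain. Thus GFC selects all decoys and no other fork.

The unique MST of a spent block consists of its zero edges, its shortcut, and $xz,vv',ww'$. These last four edges and the decoy are pairwise node-disjoint, and they use only nodes created with the block. The block therefore contributes exactly
$$\bigl((12-\epsilon)+5+4+2+2\bigr)\sigma=(25-\epsilon)\sigma$$
to the power of the output. Summing over all blocks gives $(25-\epsilon)h$. ■

**Remark.** The graph can be made complete by giving all missing edges cost 9. These edges enter no MST and have slack at least 10, so by (4) no fork containing one of them has positive gain.

## III. AN UPPER BOUND OF 34/19

*Theorem 2:* For arbitrary symmetric requirements, every execution of GFC, and every spanning tree $T$ of $G$, the output has power at most
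$$c(T)+\tfrac{15}{19}\,p(T)\le\tfrac{34}{19}\,p(T).$$

With Section IV in mind, we analyze a slightly more general procedure. Each fork has an arbitrary *price* $\pi(K)\ge0$, which replaces $p(K)$ in (1) and (2).

We first encode an execution by $|V|-1$ labeled vectors. We then prove an inequality for the labels seen at one node. Finally, we distribute the vectors among the nodes of $T$ in two different ways, so that the node inequalities add up to a bound on $val$.

### A. Encoding an Execution

Let $W$ be the space of vectors in $\mathbb R^V$ whose coordinates sum to zero. Orient the edges arbitrarily, and identify $uv$ with the difference of the unit vectors of $u$ and $v$. Every spanning tree is then a basis of $W$. The span of an edge set $F$ has codimension one less than the number of components of $(V,F)$.

For $t\ge0$, let $U_t$ be the span of the edges of cost at most $t$. For $0\le i\le q$, let $S_i$ be the span of $K_1\cup\dots\cup K_i$. Put $S_{q+1}=W$ and $\gamma_{q+1}=0$. Kruskal's algorithm shows that
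$$mst(G_i)=\int_0^\infty \operatorname{codim}(U_t+S_i)\,dt\qquad(0\le i\le q). \tag{5}$$
The same formula holds for $G_i/K$, with the span of $K$ added to $S_i$.

There is a basis $B$ of $W$ such that every $U_t$ and every $S_i$ is spanned by a subset of $B$. This is a standard fact about two chains of subspaces. To see it, take for each chain an ordered basis such that every member of the chain is spanned by an initial segment. Write the first basis in the coordinates of the second. Then subtract multiples of earlier vectors from later ones until their last nonzero coordinates are in distinct positions.

From now on, coordinates are taken in the basis $B$, and $e[f]$ denotes the coordinate of $e$ at $f\in B$. For $f\in B$ define
$$a(f)=2\min\{t\ge0: f\in U_t\},\qquad \tau(f)=\min\{i:f\in S_i\},\qquad g(f)=\gamma_{\tau(f)}.$$
Both $a(f)$ and $g(f)$ are nonnegative. By (5), $2\,mst(G)=\sum_f a(f)$. For $1\le i\le q$, at most two vectors have $\tau(f)=i$. Hence (2) gives
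$$val\le\sum_{f\in B}\Bigl(a(f)-\tfrac12 g(f)\Bigr). \tag{6}$$

*Lemma 1:* (i) If $e$ is an edge and $e[f]\ne0$, then $a(f)\le2c(e)$.

(ii) If $K=\{e,e'\}$ is a fork and $e[f]e'[f']-e[f']e'[f]\ne0$, then
$$a(f)+a(f')\le\pi(K)+\max\{g(f),g(f')\}.$$

*Proof:* Part (i) holds because $e\in U_{c(e)}$.

For (ii), let $i=\min\{\tau(f),\tau(f')\}$, so that $1\le i\le q+1$. Let $F_t$ consist of those of $f,f'$ that are not in $U_t$. The projection onto the coordinates in $F_t$ vanishes on $U_t+S_{i-1}$. By hypothesis, it has rank $|F_t|$ on the span of $K$. So adding $K$ lowers the codimension of $U_t+S_{i-1}$ by at least $|F_t|$. Integrating over $t$, we get
$$2\,mst(G_{i-1})-2\,mst(G_{i-1}/K)\ge a(f)+a(f').$$
The gain of $K$ in $G_{i-1}$ is at most $\gamma_i$. This follows from the greedy choice if $i\le q$, and from the stopping rule if $i=q+1$. Finally, $\gamma_i$ is one of $g(f),g(f')$. ■

### B. An Inequality for One Node

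*Lemma 2:* Let $y_0,\dots,y_m$ and $g_0,\dots,g_m$ be nonnegative, and let $b_1,\dots,b_m$ be real numbers such that
$$b_j\le y_i+\max\{g_i,g_j\}\qquad(0\le i<j\le m). \tag{7}$$
Then
$$\sum_{j=1}^m(8b_j-11g_j-15y_j)\le 8g_0+15y_0.$$

*Proof:* A *packing* is a finite set of intervals $[\alpha,\beta]$ with $0\le\alpha<\beta$ and disjoint interiors. The weight of an interval is
$$8\beta-11\alpha=8(\beta-\alpha)-3\alpha,$$
and $\omega(P)$ denotes the total weight of a packing $P$. To *cut* a packing at $g\ge0$ means to delete the intervals with $\alpha\ge g$ and to replace an interval with $\alpha<g<\beta$ by $[\alpha,g]$.

We first show that if $y\ge0$ and every interval satisfies $\beta-\max\{\alpha,g\}\le y$, then cutting at $g$ loses weight at most $15y$. List the intervals with $\beta>g$ from left to right, and let $\lambda_1,\dots,\lambda_r\le y$ be the lengths of their parts to the right of $g$. The first of them loses at most $8\lambda_1$. For $k\ge2$, the $k$th is deleted entirely. Its length is $\lambda_k$ and its left end is at least $\lambda_1+\dots+\lambda_{k-1}$. The total loss is therefore at most
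$$\sum_{k=1}^r\Bigl(8\lambda_k-3\sum_{l<k}\lambda_l\Bigr)=\sum_{k=1}^r\bigl(8-3(r-k)\bigr)\lambda_k\le(8+5+2)\,y.$$

Now let $P_{m+1}$ be empty. For $i=m,\dots,1$, obtain $P_i$ by cutting $P_{i+1}$ at $g_i$ and then adding $[g_i,b_i]$ if $b_i>g_i$. Each $P_i$ is a packing. Its intervals have the form $[g_j,\beta]$ with $j\ge i$ and $\beta\le b_j$. By (7), cutting $P_{i+1}$ at $g_i$ loses at most $15y_i$, for every $0\le i\le m$.

If $b_i\le g_i$, then $8b_i-11g_i\le0$. So, whether or not an interval is added,
$$\omega(P_i)\ge\omega(P_{i+1})+8b_i-11g_i-15y_i\qquad(1\le i\le m).$$
Cutting $P_1$ at $g_0$ leaves a packing inside $[0,g_0]$, whose weight is at most $8g_0$. Hence $\omega(P_1)\le8g_0+15y_0$, and the lemma follows. ■

### C. Summing over a Tree

Let $T$ be a rooted spanning tree. At a node $v$, write $e_0$ for the edge to its parent and $e_1,\dots,e_m$ for the edges to its children, in some order. A *budget* at $v$ consists of numbers $d_0\ge d_1\ge\dots\ge d_m\ge0$ and $s_1\ge\dots\ge s_m\ge0$ such that
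$$2c(e_i)\le d_i\quad(0\le i\le m),\qquad \pi(\{e_i,e_j\})\le d_i+s_j\quad(0\le i<j\le m). \tag{8}$$
At the root, the conditions involving the missing edge $e_0$ are omitted, but the number $d_0$ is kept. The *size* of the budget is
$$D(v)=15d_0+\sum_{j=1}^m(15d_j+8s_j).$$

*Lemma 3:* If every node of $T$ has a budget, then $38\,val\le\sum_v D(v)$.

*Proof:* We first distribute $B$ among the nodes, then match the vectors at each node to its edges, and finally apply Lemma 2.

*Distributing the basis.* The matrix $(e[f])_{e\in T,\,f\in B}$ is nonsingular. Its rows are partitioned into the sets $C(v)$ of child edges of the nodes $v$. By repeated Laplace expansion, $B$ can be partitioned into sets $B(v)$ with $|B(v)|=|C(v)|$ so that every submatrix $C(v)\times B(v)$ is nonsingular.

For each non-root $v$, subtract from its parent edge the linear combination of $C(v)$ that cancels all coordinates in $B(v)$. Call the result $\tilde e(v)$. When the edges are ordered by depth, this transformation is triangular with unit diagonal, so the vectors $\tilde e(v)$ again form a basis of $W$. A nonzero term of their determinant gives a bijection $v\mapsto f(v)$ from the non-root nodes to $B$ with $\tilde e(v)[f(v)]\ne0$. In particular, $f(v)\notin B(v)$.

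Thus each vector of $B$ lies in exactly one set $B(v)$, and also equals $f(v')$ for exactly one node $v'$.

*Matching at a node.* Fix a non-root $v$, and put $\tilde e_0=\tilde e(v)$ and $f_0=f(v)$. Consider only the coordinates in $B(v)\cup\{f_0\}$, ordered so that $f_0$ is last. The first nonzero coordinate of $\tilde e_0$ is $f_0$.

The restrictions of $e_1,\dots,e_m$ to $B(v)$ are independent. Gaussian elimination in the order $e_m,\dots,e_1$ therefore produces vectors $\tilde e_m,\dots,\tilde e_1$ whose first nonzero coordinates $f_m,\dots,f_1$ are distinct and make up $B(v)$. For all $0\le j\le m$ we have
$$\tilde e_j\in\operatorname{span}\{e_j,\dots,e_m\}.$$
Write $a_j=a(f_j)$ and $g_j=g(f_j)$. We claim that
$$a_j\le d_j\quad(0\le j\le m),\qquad a_i+a_j\le d_i+s_j+\max\{g_i,g_j\}\quad(0\le i<j\le m). \tag{9}$$

Since $\tilde e_j[f_j]\ne0$, some $k\ge j$ has $e_k[f_j]\ne0$. Lemma 1(i) and (8) give $a_j\le d_k\le d_j$.

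Next let $i<j$. The $2\times2$ submatrix of $\tilde e_i,\tilde e_j$ on the coordinates $f_i,f_j$ is triangular with nonzero diagonal. Expanding its determinant bilinearly, we find distinct indices $k\ge i$ and $l\ge j$ such that $e_k,e_l$ have a nonzero determinant on these coordinates. Since $\min\{k,l\}\ge i$ and $\max\{k,l\}\ge j$, condition (8) gives $\pi(\{e_k,e_l\})\le d_i+s_j$. Lemma 1(ii) now yields (9).

At the root, define $f_1,\dots,f_m$ in the same way using only $B(v)$, and set $a_0=g_0=0$. Then (9) still holds, since its cases involving index 0 follow from $a_j\le d_j\le d_0$ and $d_0\ge0$.

*Adding up.* At any node, put $y_j=d_j-a_j$ and $b_j=a_j-s_j$. By (9), the hypotheses of Lemma 2 hold. Its conclusion rearranges to
$$(15a_0-8g_0)+\sum_{j=1}^m(23a_j-11g_j)\le D(v).$$
Sum this over all nodes. Each $f\in B$ contributes $15a(f)-8g(f)$ once and $23a(f)-11g(f)$ once. Hence
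$$\sum_{f\in B}\bigl(38a(f)-19g(f)\bigr)\le\sum_vD(v),$$
and (6) completes the proof. ■

*Proof of Theorem 2:* Here $\pi=p$. Root $T$ anywhere, and order the child edges at each node $v$ by nonincreasing cost. Take $d_0=2p_T(v)$, and for $j\ge1$ take $d_j=2c(e_j)$ and $s_j=c(e_j)$.

The power of a fork is twice its larger cost plus its smaller cost, so (8) holds. The size of this budget is $30p_T(v)+38\sum_{j\ge1}c(e_j)$. Lemma 3 gives $38\,val\le30p(T)+38c(T)$. The second inequality of the theorem follows from $c(T)\le p(T)$. ■

## IV. APPLICATION TO STEINER TREES

In the STEINER TREE problem we are given a connected graph with nonnegative edge lengths and a set $R$ of terminals, and we seek a shortest tree containing $R$.

Zelikovsky's algorithm [5] is the procedure of Section III on the complete graph on $R$, with the following costs and prices. The cost $c(uv)$ is half the distance between $u$ and $v$. The price $\pi(K)$ is the length of a shortest tree containing the three terminals of $K$.

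The trees of the selected triples, together with shortest paths for the edges of the final MST, connect $R$ and have total length at most $val$. The algorithm returns a tree of no greater length.

*Theorem 3:* Zelikovsky's algorithm for Steiner trees in graphs has approximation ratio at most $34/19$.

*Proof:* We split an optimal Steiner tree into paths, use them to define a spanning tree on $R$, and apply Lemma 3.

Let $Z$ be an optimal Steiner tree, of length $opt$, all of whose leaves are terminals. Root it at a terminal $r$. For a terminal $x$, put $t(x)=x$. For any other node $x$, working upward, put $t(x)=t(x')$, where the child $x'$ is chosen to minimize the distance in $Z$ from $x$ to $t(x')$. Then $t(x)$ is a nearest terminal to $x$ within the subtree of $x$.

For a terminal $v\ne r$, the nodes $x$ with $t(x)=v$ form a path going up from $v$. Extend this path upward by one edge. Call the result $P_v$, its upper end $x_v$, and its length $\ell(v)$. Let $P_r$ be the single node $r$, with $\ell(r)=0$. These paths partition the edges of $Z$, so $\sum_v\ell(v)=opt$.

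Define $T$ by making $t(x_v)$ the parent of $v$. If this parent $v'$ is not $r$, then $x_{v'}$ is a proper ancestor of $x_v$. Hence $T$ is a spanning tree on $R$ rooted at $r$.

Fix $v\in R$ and put $\ell_0=\ell(v)$. Let $w_1,\dots,w_m$ be its children in $T$, ordered so that the lengths $\ell_j=\ell(w_j)$ are nonincreasing. Let $h_j$ be the distance in $Z$ from $x_{w_j}$ to $v$. Since $x_{w_j}$ lies on $P_v$, we have $h_j\le\ell_0$. Since $v$ is a nearest terminal in the subtree of $x_{w_j}$, we also have $h_j\le\ell_j$. Set
$$d_0=\ell_0+\max\{\ell_0,\ell_1\},\qquad d_j=\ell_j+\min\{\ell_0,\ell_j\},\qquad s_j=\ell_j\quad(j\ge1),$$
where $\ell_1=0$ if $m=0$. Both sequences are nonincreasing. We verify (8):

- For $j\ge1$, we have $2c(e_j)\le\ell_j+h_j\le d_j$.
- For $1\le i<j$, the paths $P_{w_i},P_{w_j}$ and an initial part of $P_v$ connect $v,w_i,w_j$. Their total length is $\ell_i+\ell_j+\max\{h_i,h_j\}\le d_i+s_j$.
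- If $v\ne r$, the distance in $Z$ from $x_v$ to $t(x_v)$ is at most $\ell_0$. So $P_v$ extends to a walk of length at most $2\ell_0\le d_0$ from $v$ to its parent, which gives $2c(e_0)\le d_0$. Adding $P_{w_j}$ to this walk gives $\pi(\{e_0,e_j\})\le d_0+s_j$.

If $m=0$, then $d_0=2\ell_0$. Otherwise $d_0+d_1=2\ell_0+2\ell_1$, and $d_j\le2\ell_j$ for $j\ge2$. In both cases
$$D(v)\le30\ell_0+38\sum_{j=1}^m\ell_j.$$
Summing over $v$ and applying Lemma 3 yields $38\,val\le68\,opt$. ■

**Remark.** We have not determined where the ratio of GFC lies in the interval $[25/14,\,34/19]$. Theorem 2 covers requirements of the form $\|uv\|^\kappa$ for points in the plane, but the worst case for such instances may be smaller than $25/14$. Theorem 1 also gives no lower bound for the Steiner tree algorithm.

## REFERENCES

[1] L. Kirousis, E. Kranakis, D. Krizanc, and A. Pelc, "Power consumption in packet radio networks," *Theoretical Computer Science*, vol. 243, pp. 289–305, 2000.

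[2] G. Călinescu, I. Măndoiu, and A. Zelikovsky, "Symmetric connectivity with minimum power consumption in radio networks," in *Proc. IFIP TCS*, 2002, pp. 119–130.

[3] E. Althaus, G. Călinescu, I. Măndoiu, S. Prasad, N. Tchervenski, and A. Zelikovsky, "Power efficient range assignment in ad-hoc wireless networks," in *Proc. IEEE WCNC*, 2003, pp. 1889–1894.

[4] ——, "Power efficient range assignment for symmetric connectivity in static ad hoc wireless networks," *Wireless Networks*, vol. 12, pp. 287–299, 2006.

[5] A. Zelikovsky, "An 11/6-approximation algorithm for the network Steiner problem," *Algorithmica*, vol. 9, pp. 463–470, 1993.

[6] S. Beyer and M. Chimani, "Strong Steiner tree approximations in practice," arXiv:1409.8318.

[7] F. Grandoni, "On min-power Steiner tree," in *Proc. ESA*, 2012; arXiv:1205.3605.

[8] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità, "Steiner tree approximation via iterative randomized rounding," *Journal of the ACM*, vol. 60, 2013.

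[9] C. Gröpl, S. Hougardy, T. Nierhoff, and H. J. Prömel, "Lower bounds for approximation algorithms for the Steiner tree problem," in *Proc. WG*, 2001.

[10] S. Hoffmann and E. Wanke, "Minimum power range assignment for symmetric connectivity in sensor networks with two power levels," arXiv:1605.01752.

[11] E. Lloyd, R. Liu, and S. Ravi, "Approximating the minimum number of maximum power users in ad hoc networks," in *Ad-Hoc, Mobile, and Wireless Networks*, LNCS 3158, 2004, pp. 1–13.

[12] A. Borchers and D.-Z. Du, "The k-Steiner ratio in graphs," *SIAM Journal on Computing*, vol. 26, pp. 857–869, 1997.

[13] C. Greene and T. Magnanti, "Some abstract pivot algorithms," *SIAM Journal on Applied Mathematics*, vol. 29, pp. 530–539, 1975.
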